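\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{The last of the best}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The elements of an unknown finite partial order arrive at independent uniform times, and a selector must stop on the last of its maximal elements. We solve this problem, which was the origin of W\"astlund's last-arrival game. The best probability of success that can be guaranteed is a constant $\theta_*=0.3408\ldots$, the critical parameter of an explicit recursion. It is achieved by a randomized strategy that only keeps count of the currently maximal elements, and it cannot be improved even on the orders that consist of an antichain above a chain. The same strategy stops on the last change of any path-independent choice function, for instance on the last vertex of a convex hull, with probability at least $\theta_*$.
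\end{abstract}

\section{Introduction}

An adversary, the devil, chooses a nonempty finite partially ordered set. Its elements, the items, arrive at independent times, uniform in $[0,1]$. A selector sees the arrival times so far and the order induced on the items that have arrived, and nothing else. The selector may accept one item, at the moment of its arrival, and wins if this item is maximal in the whole order and no maximal element arrives later.

On a chain this is the secretary problem, with value $1/e$. On an antichain it is the last-arrival problem, whose value W\"astlund \cite{W11} found to be $0.352917\ldots$. He came to that problem from the conjecture that the last maximal element of an arbitrary order can be selected with probability $1/e$. His calculation disproved the conjecture, and for general orders he showed that some positive probability can be guaranteed. We determine the best one.

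For $0<\theta\leq 1/e$, let $\beta$ be the solution in $[1/e,1)$ of $-\beta\log\beta=\theta$. Define numbers $p_n$ and functions $G_n$ on $[0,1]$ by $p_1=\beta$, $G_1(t)=\min(\beta,t)$, and for $n\geq2$,
\begin{equation}\label{rec}
p_n=n\int_0^1G_{n-1}(s)\,ds-\theta,\qquad G_n(t)=\min\left(p_n,\ n\int_0^tG_{n-1}(s)\,ds\right).
\end{equation}
Call $\theta$ \emph{feasible} if $p_n\geq 0$ for all $n$, and let $\theta_*$ be the largest feasible number. Let $H(k,N)$ be the order that consists of $k$ incomparable elements, all of them above a chain of $N-k$ elements.

\begin{Thm}\label{T:main}
We have $0.3408<\theta_*<0.3409$, and $\theta_*$ is the value of the game. More precisely:
\begin{enumerate}
\item[(a)] There is a randomized strategy that wins with probability at least $\theta_*$ on every nonempty finite partial order.
\item[(b)] For every $\theta>\theta_*$ there is an $m$ such that for all large $N$, every strategy, even one that is told $N$, wins with probability less than $\theta$ on one of $H(1,N),\dots,H(m,N)$.
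\end{enumerate}
\end{Thm}

Only two properties of maximal elements are needed for (a). They are isolated in Section~\ref{S:basic}, and hold also for the vertices of a convex hull and the edges of a minimum spanning forest. Part (b) is proved in Section~\ref{S:upper}, and the optimal strategy is given in Section~\ref{S:strategy}. Its analysis rests on two facts about the recursion \eqref{rec}, which we establish in Section~\ref{S:computing} together with the bounds on $\theta_*$. That section uses a finite numerical calculation, namely the first sixteen terms of the recursion for two values of $\theta$. In Section~\ref{S:poset} we discuss earlier work, and show that no strategy of the form proposed in \cite{W11} is optimal.

\section{Basic observations}\label{S:basic}

A \emph{choice function} on a finite set $E$ assigns to each $S\subseteq E$ a subset $C(S)\subseteq S$. It is \emph{path-independent} if
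\begin{align}
S\subseteq T\quad&\Longrightarrow\quad C(T)\cap S\subseteq C(S),\tag{H}\label{H}\\
C(T)\subseteq S\subseteq T\quad&\Longrightarrow\quad C(S)=C(T).\tag{O}\label{O}
\end{align}
The notion is due to Plott \cite{P73}, and we use it in the form given by Aizerman and Malishevski \cite{AM81}, where the two conditions are known as heredity and outcast. For example, $C(S)$ can be the set of maximal elements of $S$ in a partial order, the set of vertices of the convex hull of $S\subseteq\mathbb R^d$, or the optimal basis of $S$ in a matroid with distinct weights. We write $K(S)=|C(S)|$.

The game can be played with any choice function for which $C(E)\neq\emptyset$, the \emph{target} being the last element of $C(E)$ to arrive. An item $x$ that is preceded by the set $R$ is a \emph{candidate} if $x\in C(R\cup\{x\})$. By \eqref{H} the target is a candidate, and by \eqref{O} no later item is. So for a path-independent $C$, the task is to stop on the last occasion when the chosen set changes. By \eqref{H} we also have
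\begin{equation}\label{step}
K(R\cup\{x\})\leq K(R)+1.
\end{equation}
There is no bound in the other direction, since one item can displace any number of earlier ones.

The following lemma is familiar from the theory of LP-type problems, where it goes under the name of hypercube partitions \cite{BG11}.

\begin{Lemma}\label{L:intervals}
Let $C$ be path-independent, let $F\subseteq E$, and let $R_t$ contain each element of $F$ independently with probability $t$. For every $A\in\{C(R):R\subseteq F\}$ there is an integer $\ell(A)\geq0$ such that for all $t$,
$$P\left(C(R_t)=A\right)=t^{|A|}(1-t)^{\ell(A)}.$$
\end{Lemma}

\begin{proof}
If $C(R)=C(R')=A$, then \eqref{H} gives $C(R\cup R')\subseteq A\subseteq R$, and \eqref{O} gives $C(R\cup R')=A$. Hence there is a largest $\bar A\subseteq F$ with $C(\bar A)=A$. By \eqref{O}, a set $R\subseteq F$ has $C(R)=A$ if and only if $A\subseteq R\subseteq\bar A$. Take $\ell(A)=|F\setminus\bar A|$.
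\end{proof}

Neither of the two conditions is enough by itself.

\begin{Prop}\label{P:needed}
If the devil may use any choice function that satisfies \eqref{H}, or any that satisfies \eqref{O}, then no positive probability of success can be guaranteed. This is so even if the selector knows $E$ and sees $C(S)$ for all sets $S$ of items that have arrived.
\end{Prop}

\begin{proof}
In each case we describe $M$ games, for arbitrary $M\geq 2$, in which the winning probabilities of any strategy sum to at most 2. We run them with the same arrival times and the same coin flips.

For \eqref{H}, let $|E|=M$. For $x\in E$, put $C_x(E)=\{x\}$ and $C_x(S)=S$ for $S\neq E$. These games look the same until the final arrival, so at most one of them is won.

For \eqref{O}, take sets $\emptyset=F_0\subset F_1\subset\dots\subset F_M=E$ with $|F_i|=M^i$ for $i\geq1$. For $1\leq m\leq M$, let $C_m(S)$ be the largest of $F_0,\dots,F_m$ that is contained in $S$. Call $m<M$ exceptional if the last item of $F_{m+1}$ belongs to $F_m$, which has probability $1/M$. The games with non-exceptional $m$ have distinct targets, and each of them looks like the game $C_M$ up to and including the arrival of its target. So at most one of them is won.
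\end{proof}

\section{The upper bound}\label{S:upper}

\subsection{Thresholds}

Put $p_0=1$ and $G_0=1$. By induction, $p_n$ and $G_n(t)$ are continuous and nonincreasing as functions of $\theta$. Therefore the feasible numbers, of which we exhibit one in Section~\ref{SS:numbers}, form an interval $(0,\theta_*]$. If $p_n=0$ then $p_{n+1}<0$, so for feasible $\theta$ all $p_n$ are positive.

As long as $p_1,\dots,p_n$ are positive, $G_n$ is nondecreasing and is positive on $(0,1]$, and there is a unique \emph{threshold} $a_n\in(0,1)$ such that $n\int_0^{a_n}G_{n-1}=p_n$. We write $b_n=1-a_n$. Thus $a_1=\beta$, and for $n\geq2$,
\begin{equation}\label{theta}
\theta=n\int_{a_n}^1G_{n-1}(s)\,ds\leq nb_np_{n-1}.
\end{equation}
Since $G_{n-1}=p_{n-1}$ on $[a_{n-1},1]$, we see that
\begin{equation}\label{order}
a_{n-1}\leq a_n\iff nb_{n-1}p_{n-1}\geq\theta,\qquad\text{and then}\quad b_n=\frac{\theta}{np_{n-1}}.
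\end{equation}
From $a_2$ onwards this is the construction of canonical thresholds in \cite{W11}: each is as late as it can be if an antichain of the corresponding size is to be won with probability $\theta$. The difference is that our $a_1$ is dictated by a long chain instead of a single item.

For $0<t\leq1$ let $u_n(t)=G_n(t)/t^n$. Then $u_0=1$ and
\begin{equation}\label{u}
u_n(t)=\begin{cases}\displaystyle\int_0^1ns^{n-1}u_{n-1}(st)\,ds,&t\leq a_n,\\[2ex] p_nt^{-n},&t\geq a_n.\end{cases}
\end{equation}
By induction $u_n$ is continuous and nonincreasing, with values in $(0,1]$. Consequently
\begin{equation}\label{up}
u_n(t)\geq u_{n-1}(t)\qquad\text{for }t\leq a_n.
\end{equation}

\subsection{An antichain above a chain}

\begin{Prop}\label{P:upper}
Let $\theta>0$. Suppose that for infinitely many $N$ we are given a strategy for orders with $N$ elements, whose winning probabilities $W_k(N)$ on $H(k,N)$ satisfy $\liminf_N W_k(N)\geq\theta$ for every $k$. Then $\theta$ is feasible.
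\end{Prop}

\begin{proof}
Fix $N$. The sorted arrival times are independent of the order of arrival, so we can regard them as part of the selector's randomization. We may assume that only candidates are accepted, since accepting another item is no better than accepting nothing.

Let $f_k(i)$ be the probability that the first $i$ items are all rejected, given that they form a copy of $H(k,i)$. They then come in uniformly random order, so this number does not depend on the partial order from which they were drawn. In the game on $H(k,N)$, let $g_k(i)$ be the probability that the first $i$ items include the target and are all rejected. Let $r_k(i)$ be the probability that the first $i$ items are rejected and the next one is the target. As there are no candidates after the target,
$$0\leq g_k(i+1)-g_k(i)\leq r_k(i)\leq\frac kN,\qquad W_k(N)=\sum_{i=0}^{N-1}r_k(i)-g_k(N).$$
We have $g_k(i)=f_k(i)\binom ik/\binom Nk$, which is zero for $i<k$. If $k\geq2$ and the target comes in position $i+1$, then the items before it form a copy of $H(k-1,i)$. Hence
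$$r_k(i)=\frac{\binom i{k-1}}{\binom Nk}f_{k-1}(i)=\frac{k}{N-k+1}\,g_{k-1}(i).$$
If $k=1$, the items before the target form a chain, so $r_1(i)=f_1(i)/N=g_1(i)/i$ for $i\geq1$. With $\gamma=g_1(N)$ this gives
$$W_1(N)\leq\frac1N+\sum_{i=1}^{N-1}\min\left(\frac1N,\frac\gamma i\right)-\gamma\leq\frac1N-\gamma\log\gamma.$$

Now regard $g_k(i)$ as the value at $i/N$ of a piecewise linear function on $[0,1]$, which is $k$-Lipschitz. Along a subsequence of $N$, these functions converge uniformly for every $k$. The limits $\bar g_k$ are nonnegative and nondecreasing. They satisfy $\bar g_1(t)\leq t$ and $-\bar g_1(1)\log\bar g_1(1)\geq\theta$, and for $k\geq2$,
\begin{equation}\label{limit}
\bar g_k(t)\leq k\int_0^t\bar g_{k-1}(s)\,ds,\qquad\bar g_k(1)\leq k\int_0^1\bar g_{k-1}(s)\,ds-\theta.
\end{equation}
It follows that $\theta\leq1/e$ and $\bar g_1(1)\leq\beta$, and by induction that $\bar g_k\leq G_k$ for all $k$. In particular $p_k\geq0$.
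\end{proof}

If Theorem~\ref{T:main}(b) failed for some $\theta>\theta_*$, then for every $m$ there would be an $N\geq m$ and a strategy with $W_k(N)\geq\theta$ for all $k\leq m$. By the proposition $\theta$ would be feasible, a contradiction.

\section{An optimal strategy}\label{S:strategy}

\subsection{Two facts about the recursion}

In this section $\theta=\theta_*$. The proof of the following proposition is postponed to Section~\ref{S:computing}.

\begin{Prop}\label{P:key}
For $\theta=\theta_*$ we have $a_1\leq a_2\leq\cdots$, and
\begin{equation}\label{key}
\int_0^1t^j\left(u_j(t)-u_m(t)\right)dt\geq0\qquad\text{for all }j\geq m\geq1.
\end{equation}
\end{Prop}

The inequality does not hold pointwise, since for instance $u_2(1)<u_1(1)$. It does however survive the weights that occur in Lemma~\ref{L:intervals}.

\begin{Cor}\label{C:weights}
For all $j\geq m\geq1$ and $\ell\geq0$,
$$\int_0^1t^j(1-t)^\ell\left(u_j(t)-u_m(t)\right)dt\geq0.$$
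\end{Cor}

\begin{proof}
If $h$ is log-concave and integrable, then $s\mapsto\int_{-\infty}^sh$ is log-concave \cite{Pr73}. Taking $h(s)=e^sG_{n-1}(e^s)$ for $s\leq0$, we find by induction from \eqref{rec} that $\log G_n(t)$ is a concave function of $\log t$.

Since the thresholds are nondecreasing, \eqref{up} gives $u_j\geq u_m$ on $(0,a_m]$. On $[a_m,1]$ we have $u_j/u_m=G_j(t)t^{m-j}/p_m$, whose logarithm is concave in $\log t$. Hence the set where $u_j\geq u_m$ is an interval $(0,c]$. It follows that $(1-t)^\ell(u_j-u_m)\geq(1-c)^\ell(u_j-u_m)$ for all $t$, and we apply \eqref{key}.
\end{proof}

\subsection{The strategy}

The selector rejects all items that are not candidates. Suppose that a candidate $x$ arrives at time $t$, preceded by the set $R$, and that nothing has been accepted yet. Let $j=K(R)$ and $k=K(R\cup\{x\})$.
\begin{quote}
If $t\geq a_k$, accept $x$. If $t<a_k$, accept $x$ with probability
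$$1-\frac{u_{k-1}(t)}{u_j(t)}.$$
\end{quote}
We call this the \emph{levelling strategy}. By \eqref{step} we have $j\geq k-1$. For $t<a_k$, \eqref{up} and the monotonicity of the thresholds then give $u_j(t)\geq u_{k-1}(t)$, so the strategy is well defined.

A candidate that displaces nothing is simply compared with its threshold. One that displaces earlier items may be accepted ahead of time, and the probability is chosen so that the displaced items leave no trace in the following sense.

\begin{Lemma}\label{L:level}
Let $C$ be path-independent. If the items of a set $S\subseteq E$ arrive at independent uniform times in $[0,t]$, then the levelling strategy rejects all of them with probability exactly $u_{K(S)}(t)$.
\end{Lemma}

\begin{proof}
We use induction on $|S|$. Let $k=K(S)$. If $k=0$, then by \eqref{O} there are no candidates, and $u_0=1$.

Otherwise let $x$ be the last item of $C(S)$. Its arrival time $s$ has density $ks^{k-1}/t^k$. Condition on $x$, on $s$, and on the set $R$ of items that precede $x$. The arrival times of $R$ are then independent and uniform in $[0,s]$, so by induction all of $R$ is rejected with probability $u_{K(R)}(s)$. By \eqref{O} we have $C(R\cup\{x\})=C(S)$, and there are no candidates after $x$. The conditional probability that all of $S$ is rejected is therefore 0 if $s\geq a_k$, and
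$$u_{K(R)}(s)\cdot\frac{u_{k-1}(s)}{u_{K(R)}(s)}=u_{k-1}(s)$$
if $s<a_k$. Averaging over $s$, we get $t^{-k}\int_0^{\min(t,a_k)}kG_{k-1}(s)\,ds=u_k(t)$.
\end{proof}

\subsection{The probability of success}

The next theorem contains Theorem~\ref{T:main}(a).

\begin{Thm}\label{T:general}
Let $C$ be a path-independent choice function on a finite set $E$, with $n=K(E)\geq1$. For every $x\in C(E)$, the probability that $x$ is the target and is accepted by the levelling strategy is at least $\theta_*/n$. In particular the strategy wins with probability at least $\theta_*$.
\end{Thm}

\begin{proof}
Let $B=C(E)\setminus\{x\}$ and $F=E\setminus\{x\}$. Given that $x$ arrives at time $t$, the set $R_t$ of earlier items is distributed as in Lemma~\ref{L:intervals}, and $x$ is the target if and only if $B\subseteq R_t$. Given such an $R_t$, Lemma~\ref{L:level} shows that the selector reaches $x$ with probability $u_{K(R_t)}(t)$. The probability of reaching $x$ and rejecting it is $u_{n-1}(t)$ if $t<a_n$, and zero otherwise. Since $P(B\subseteq R_t)=t^{n-1}$ and $\int_0^{a_n}G_{n-1}=p_n/n$, the probability that we want is
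\begin{equation}\label{wx}
w=\int_0^1\mathbb E\left[u_{K(R_t)}(t)\,\mathbf 1_{B\subseteq R_t}\right]dt-\frac{p_n}n.
\end{equation}

Put $m=\max(n-1,1)$. By \eqref{H}, $B\subseteq R_t$ is equivalent to $B\subseteq C(R_t)$. Therefore Lemma~\ref{L:intervals} gives
$$\mathbb E\left[\left(u_{K(R_t)}(t)-u_m(t)\right)\mathbf 1_{B\subseteq R_t}\right]=\sum_At^{|A|}(1-t)^{\ell(A)}\left(u_{|A|}(t)-u_m(t)\right),$$
where the sum is over those $A\in\{C(R):R\subseteq F\}$ that contain $B$. Every term has a nonnegative integral. If $|A|\geq m$ this is Corollary~\ref{C:weights}. The only other possibility is that $n=1$ and $A=\emptyset$, and then $u_0\geq u_1$. Hence
$$w\geq\int_0^1t^{n-1}u_m(t)\,dt-\frac{p_n}n.$$
For $n\geq2$ the right hand side is $\int_0^1G_{n-1}-p_n/n=\theta_*/n$. For $n=1$ it is $\int_0^1\min(1,\beta/t)\,dt-\beta=-\beta\log\beta=\theta_*$.
\end{proof}

A selector who knows the number of items and sees them in uniformly random order can generate the arrival times privately. So the theorem holds in that model too, and by Theorem~\ref{T:main}(b) the constant remains best possible there.

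\section{Computing $\theta_*$}\label{S:computing}

\subsection{An explicit formula}

Suppose that $p_1,\dots,p_n>0$ and $a_1\leq\dots\leq a_n$. Then $G_n(t)=n\int_0^tG_{n-1}-np_{n-1}(t-a_n)_+$, and by induction
\begin{equation}\label{explicit}
G_n(t)=t^n-\sum_{k=1}^n\binom n{k-1}p_{k-1}(t-a_k)_+^{\,n-k+1}.
\end{equation}
We put $t=1$ and use \eqref{order}. This shows that the sequence $p_n$ can be computed from $p_0=1$, $b_1=1-\beta$ and
\begin{equation}\label{numeric}
p_n=1-\sum_{k=1}^n\binom n{k-1}p_{k-1}b_k^{\,n-k+1},\qquad b_{n+1}=\frac\theta{(n+1)p_n},
\end{equation}
for as long as the resulting numbers $b_n$ are positive and nonincreasing.

\subsection{Two tests for feasibility}

We write $d_n=p_n-p_{n+1}$.

\begin{Lemma}\label{L:safe}
If $n\geq2$, $p_1,\dots,p_n>0$ and $p_n\geq p_{n-1}$, then $\theta$ is feasible.
\end{Lemma}

\begin{proof}
Since $u_n$ is nonincreasing, $G_n(t)\geq p_n(t/a_n)^n$ for $t\leq a_n$. With \eqref{theta} this gives
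$$p_{n+1}\geq a_np_n+(n+1)b_np_n-\theta=p_n+nb_np_n-\theta\geq p_n.$$
So the hypothesis holds for $n+1$ as well.
\end{proof}

For a test in the other direction we compare $G_n$ with its upper bound $\min(t^n,p_n)$. Let
$$\varphi_n(p)=np\left(1-p^{1/n}\right)=p\int_0^{-\log p}e^{-s/n}\,ds,$$
so that $(n+1)\int_0^1\min(t^n,p)\,dt=p+\varphi_n(p)$. For feasible $\theta$, \eqref{rec} then says that $d_n=\epsilon_n+\eta_n$, where
\begin{equation}\label{split}
\epsilon_n=\theta-\varphi_n(p_n),\qquad\eta_n=(n+1)\int_0^1\left(\min(t^n,p_n)-G_n(t)\right)dt\geq0.
\end{equation}

\begin{Lemma}\label{L:unsafe}
Suppose that $\theta$ is feasible, $n\geq3$, $1<L\leq3/2$ and $p_n\leq e^{-L}$. Then
$$\epsilon_n\leq\frac{2e^{-2}}{(L-1)n(n+1)}.$$
\end{Lemma}

\begin{proof}
For $k\geq3$ and $0<p\leq e^{-L}$ we have
$$\varphi_k'(p)=(k+1)\left(1-p^{1/k}\right)-1\geq(k+1)\left(\frac Lk-\frac{L^2}{2k^2}\right)-1\geq L-1,$$
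the last step because $L(k+1)\leq2k$. From the integral form of $\varphi_k$,
$$\varphi_{k+1}(p)-\varphi_k(p)\leq\frac{p\log^2p}{2k(k+1)}\leq\frac{2e^{-2}}{k(k+1)}.$$
Suppose that the conclusion fails, so that in particular $\epsilon_n>0$. If $k\geq n$, $p_k\leq e^{-L}$ and $\epsilon_k\geq\epsilon_n$, then $d_k\geq\epsilon_n$. Hence $0<p_{k+1}<p_k$, and
\begin{align*}
\epsilon_{k+1}-\epsilon_k&=\left(\varphi_k(p_k)-\varphi_k(p_{k+1})\right)-\left(\varphi_{k+1}(p_{k+1})-\varphi_k(p_{k+1})\right)\\
&\geq(L-1)\epsilon_n-\frac{2e^{-2}}{n(n+1)}>0.
\end{align*}
By induction $d_k\geq\epsilon_n$ for all $k\geq n$, which is impossible for a positive sequence $p_k$.
\end{proof}

\subsection{Numerical bounds}\label{SS:numbers}

Table~\ref{table} shows the outcome of \eqref{numeric} for two values of $\theta$. In both cases $b_2<b_1$ and $(n+1)p_n$ increases throughout, so the use of \eqref{numeric} is justified. For the reader who wishes to check it, the recursion can be written in Maple as follows.
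\begin{verbatim}
Digits:=30: theta:=0.3408: p[0]:=1:
b[1]:=1-fsolve(-x*log(x)=theta, x=0.4..1):
for n to 16 do
  p[n]:=1-add(binomial(n,k-1)*p[k-1]*b[k]^(n-k+1), k=1..n):
  b[n+1]:=theta/(n+1)/p[n]:
  print(n, p[n]):
od:
\end{verbatim}

\begin{table}[ht]
\centering
\begin{tabular}{r|cc||r|cc}
$n$&$\theta=0.3408$&$\theta=0.3409$&$n$&$\theta=0.3408$&$\theta=0.3409$\\\hline
1&0.51780&0.51750&9&0.29382&0.29134\\
2&0.42668&0.42630&10&0.28932&0.28605\\
3&0.37885&0.37835&11&0.28587&0.28156\\
4&0.34985&0.34920&12&0.28333&0.27765\\
5&0.33063&0.32978&13&0.28165&0.27414\\
6&0.31710&0.31600&14&0.28084&0.27088\\
7&0.30716&0.30572&15&0.28095&0.26773\\
8&0.29963&0.29774&16&0.28212&0.26456
\end{tabular}
\caption{The numbers $p_n$, with errors smaller than $10^{-5}$.}\label{table}
\end{table}

For $\theta=0.3408$ we have $p_{15}>p_{14}$. By Lemma~\ref{L:safe} and continuity, this number and some larger ones are feasible. For $\theta=0.3409$ we have $p_{16}<e^{-1.32}$ and $\theta-\varphi_{16}(p_{16})>0.0033$, while the bound of Lemma~\ref{L:unsafe} with $L=1.32$ is less than $0.0032$. So this number is not feasible, and
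$$0.3408<\theta_*<0.3409.$$

From now on $\theta=\theta_*$. By monotonicity in $\theta$, each of $p_1,\dots,p_{16}$ lies between its two values in the table, up to the stated error.

\begin{Lemma}\label{L:limit}
The sequence $p_n$ is nonincreasing, and $p_n>0.235$ for all $n$.
\end{Lemma}

\begin{proof}
If $p_n>p_{n-1}$ for some $n\geq2$, then by Lemma~\ref{L:safe} a slightly larger $\theta$ would be feasible. So $p_n$ is nonincreasing and has a limit $p$. By \eqref{split}, $d_n\geq\theta+p_n\log p_n$, and hence $-p\log p\geq\theta$. Since $-x\log x<0.3404$ for $x\leq0.235$, we get $p>0.235$.
\end{proof}

\subsection{The thresholds are nondecreasing}

\begin{Lemma}\label{L:slow}
We have $a_1\leq a_2\leq\cdots$, and $(n+1)d_n\leq\theta/3$ for all $n\geq4$.
\end{Lemma}

\begin{proof}
Since $2\beta(1-\beta)>\theta$, \eqref{order} gives $a_1\leq a_2$. If $a_{n-1}\leq a_n$, then by \eqref{order} the next inequality $a_n\leq a_{n+1}$ is equivalent to $nd_{n-1}\leq p_n$, and so it follows from $nd_{n-1}\leq0.235$. The table gives $(n+1)d_n<0.19$ for $n\leq3$, and $(n+1)d_n<0.11$ for $4\leq n\leq10$. Thus $a_1\leq\dots\leq a_{12}$. As $\theta/3>0.113$, both claims follow by induction once we show that
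\begin{equation}\label{goal}
n\geq11\ \text{ and }\ a_1\leq\dots\leq a_n\quad\Longrightarrow\quad(n+1)d_n\leq0.111.
\end{equation}

For $n\geq11$ we have $p_n\leq p_{11}<e^{-5/4}$, so Lemma~\ref{L:unsafe} gives
$$(n+1)\epsilon_n\leq8e^{-2}/11<0.099.$$
It remains to prove that $(n+1)\eta_n\leq0.012$ under the hypothesis of \eqref{goal}. The integrand in \eqref{split} vanishes for $t\geq a_n$, so by \eqref{explicit},
$$\eta_n\leq(n+1)\int_0^{a_n}\left(t^n-G_n(t)\right)dt=\sum_{k=1}^{n-1}\binom{n+1}{k-1}p_{k-1}(b_k-b_n)^{n-k+2}.$$
We have $kb_k=\theta/p_{k-1}$ for $2\leq k\leq n$, and $b_1=1-\beta\leq-\log\beta=2b_2$. So $kb_k$ is nondecreasing for $k\leq n$, which means that $b_k-b_n\leq b_k(n-k)/n$. Therefore
$$\eta_n\leq S_n:=\sum_{k=1}^{n-1}T(n,k),\qquad T(n,k)=\binom{n+1}{k-1}p_{k-1}\left(\frac{n-k}n\,b_k\right)^{n-k+2}.$$

We show by induction that $(n+1)S_n\leq0.012$ whenever the hypothesis of \eqref{goal} holds. With the upper bounds on $p_{k-1}$ and $b_k$ from the table, all ten terms $T(11,k)$ are smaller than $10^{-4}$, the largest bounds being $T(11,10)<8\cdot10^{-5}$ and $T(11,1)<6\cdot10^{-5}$. This settles $n=11$.

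For the step from $n$ to $n+1$, let $r=n-k\geq1$. Then
\begin{align*}
\frac{T(n+1,k)}{T(n,k)}&=b_k\left(1+\frac1r\right)^{r+1}\cdot\frac{(r+1)^2}{r(r+3)}\cdot\frac{n(n+2)}{(n+1)^2}\cdot\left(\frac n{n+1}\right)^{r+1}\\
&\leq4b_k\exp\left(-\frac{n+1-k}{n+1}\right).
\end{align*}
This is at most $0.8$. Indeed, for $k=1$ we have $b_1<0.483$ and $e^{-11/12}<0.4$. For $2\leq k\leq4$ we have $b_k<0.33$ and $e^{-2/3}<0.52$. For $k\geq5$ we have $b_k\leq b_5<0.2$. The one new term satisfies
$$T(n+1,n)\leq\frac{p_{n-1}b_n^3}6=\frac{\theta^3}{6p_{n-1}^2n^3}\leq\frac{0.12}{n^3}$$
by Lemma~\ref{L:limit}. Hence
$$(n+2)S_{n+1}\leq0.8\cdot\frac{13}{12}\cdot0.012+\frac{0.12\cdot13}{11^3}<0.012,$$
which completes the proof.
\end{proof}

\subsection{Proving the comparison inequality}

To finish the proof of Proposition~\ref{P:key} we must establish \eqref{key} for $j>m\geq1$. Since $(j+1)\int_0^1G_j=\theta+p_{j+1}$, it can be written
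\begin{equation}\label{M}
M(m,j):=(j+1)\int_0^1t^ju_m(t)\,dt\leq\theta+p_{j+1}.
\end{equation}
By Lemma~\ref{L:limit}, the right hand side always exceeds $0.575$. There are three cases.

\medskip
\emph{Case 1: $m\geq4$ and $j+1-m>2/b_{m+1}$.} From $u_m(t)\leq p_mt^{-m}$ and \eqref{order} we get
$$M(m,j)\leq p_m+\frac{mp_m}{j+1-m}\leq p_m+\frac{mp_mb_{m+1}}2\leq p_4+\frac\theta2<0.53.$$

\medskip
\emph{Case 2: $m\geq4$ and $j+1-m\leq2/b_{m+1}$.} It suffices to show that $\int_0^1t^j(u_i-u_{i-1})\,dt\geq0$ for each $i$ with $m<i\leq j$. By \eqref{up}, the integrand is nonnegative for $t\leq a_i$. Let $r=j-i$. Lemma~\ref{L:slow} gives $d_{i-1}\leq\theta/(3i)=p_{i-1}b_i/3$, so for $t\geq a_i$,
$$t^j\left(u_i(t)-u_{i-1}(t)\right)=t^r(p_i-p_{i-1}t)\geq p_{i-1}t^r\left(1-t-b_i/3\right).$$
After the substitution $t=1-b_is$, it is enough to prove that
\begin{equation}\label{third}
\int_0^1(1-b_is)^r\left(s-\tfrac13\right)ds\geq0.
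\end{equation}
We have $r\leq j-m-1\leq2/b_{m+1}-2\leq2(1-b_i)/b_i$. Hence the positive function $h(s)=e^{2s}(1-b_is)^r$ is nondecreasing on $[0,1]$, and the integral in \eqref{third} is at least
$$h\left(\tfrac13\right)\int_0^1e^{-2s}\left(s-\tfrac13\right)ds=h\left(\tfrac13\right)\cdot\frac{1-7e^{-2}}{12}>0.$$

\medskip
\emph{Case 3: $m\leq3$.} From $u_m(t)\leq\min(1,p_mt^{-m})$ we get
$$M(m,j)\leq(j+1)\int_0^1t^j\min\left(1,p_mt^{-m}\right)dt=\frac{(j+1)p_m-mp_m^{(j+1)/m}}{j+1-m}.$$
This bound increases with $p_m$. It decreases with $j$, being the expectation of a nonincreasing function of the largest of $j+1$ independent uniform variables. Inserting $p_1\leq0.5179$, $p_2\leq0.4267$ and $p_3\leq0.3789$, and taking the lower bounds on $p_{j+1}$ from Table~\ref{table} and Lemma~\ref{L:limit}, we obtain for all $m\leq\min(3,j-1)$:
\begin{center}
\begin{tabular}{r|ccccc}
&$j=2$&$j=3$&$j=4$&$5\leq j\leq9$&$j\geq10$\\\hline
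$M(m,j)\leq$&0.708&0.672&0.650&0.618&0.570\\
$\theta+p_{j+1}\geq$&0.719&0.689&0.670&0.626&0.575
\end{tabular}
\end{center}

This proves \eqref{M}, and with it Proposition~\ref{P:key} and Theorems~\ref{T:general} and~\ref{T:main}.

\section{Relation to the partially ordered secretary problem}\label{S:poset}

If any maximal element counts as a win, our game becomes the partially ordered secretary problem. Preater \cite{P99} gave the first universal strategy for that problem, and Freij and W\"astlund \cite{FW10} reached the optimal constant $1/e$. Garrod and Morris \cite{GM13} obtained $1/e$ when the numbers of elements and of maximal elements are known. Their estimate only counts outcomes in which all maximal elements but one fall in the rejected sample, so it is in fact the last one that is selected. Knowing the number of maximal elements thus raises the value of our game to $1/e$, whereas by Theorem~\ref{T:main}(b), knowing only the number of elements is asymptotically worthless. The selection of an arbitrary Pareto-maximal point from an independent sample has recently been studied by Cristi, Kong and Zhang \cite{CKZ26}.

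Stopping on the last of a sequence of independent events with known probabilities is solved by the odds theorem of Bruss \cite{B00}, and Gnedin \cite{G07} treats the last record in a class of record processes with known law. Bruss and Yor \cite{BY12} give a different formulation of the last-arrival problem, without an adversary. In Theorem~\ref{T:general} the candidates are in general dependent, and their law is unknown.

From \cite{W11} we have taken the problem, the use of thresholds indexed by the current number of maximal elements, and the method of prescribing $\theta$ and testing whether a recursion survives. Randomized acceptance as a means of controlling the state of an algorithm, conditionally on the set of arrived items, is central to recent work on the matroid secretary problem; see Huang \cite{H26} and the references there. Lemma~\ref{L:level} is an invariant of that kind.

The strategy for partial orders proposed in \cite{W11} is a \emph{threshold rule}: for some sequence $c_1,c_2,\dots$ in $[0,1]$, a candidate that is one of $k$ currently maximal elements is accepted if and only if it arrives after time $c_k$. We end by showing that no choice of the $c_k$ will do.

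\begin{Prop}
Every threshold rule wins with probability less than $\theta_*$ on some finite partial order.
\end{Prop}

\begin{proof}
Suppose that a threshold rule guarantees $\theta=\theta_*$. Let $\bar g_k\leq G_k$ be the limits in the proof of Proposition~\ref{P:upper}, and put $\delta_k=p_k-\bar g_k(1)\in[0,1]$. On $[a_k,1]$ we have $G_k-\bar g_k\geq\delta_k$, so \eqref{rec} and \eqref{limit} give $\delta_{k+1}\geq(k+1)b_k\delta_k$. Since $kb_k=\theta/p_{k-1}>1.02$ for $k\geq6$, all $\delta_k$ must be zero.

On $H(1,N)$, the rule accepts nothing if and only if the top element arrives before $c_1$. Hence $c_1=p_1=a_1$. On $H(2,N)$, it accepts nothing if and only if the first of the two top elements arrives before $c_1$ and the second before $c_2$. This has probability $2\int_0^{c_2}G_1$, which must equal $p_2$. Hence $c_2=a_2$.

Now take the order on three elements $x,y,z$ whose only relation is $x>z$. The rule wins with $y$ if and only if $x$ arrives before $a_1$ and $y$ after $a_2$, which has probability $p_1b_2=\theta/2$. To win with $x$, it needs $x$ to arrive at a time $t\geq a_2$. According as $z$ comes after or before $x$, this has probability
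$$\int_{a_2}^1\left((1-t)p_1+p_2\right)dt=\frac\theta2-b_2\left(d_1-\frac\theta4\right).$$
By Table~\ref{table}, $d_1>0.09>\theta/4$. So the total is less than $\theta$, a contradiction.
\end{proof}

\end{document}
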